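# Scale-free Self-play in Turn-based Games: Adam Cycles while Natural Policy Gradient Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

In self-play, two agents improve their policies simultaneously, each treating the other as part of its environment. This can cycle when the equilibrium is mixed. Turn-based zero-sum games always have deterministic equilibria, yet it has remained unclear whether self-play converges in them without coordination or an auxiliary critic. We show that the answer depends on how the updates are normalized:

1. **Adam can cycle forever.** We construct a turn-based game with a unique, strict equilibrium on which scale-free Adam, AdamW, and sign gradient ascent remain exploitable by a constant at every iteration. This happens with exact gradients, uniform initialization, and arbitrarily small step sizes. Without weight decay, no constant ratio between the players' step sizes helps.
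2. **Natural policy gradient converges.** With one common step size, its last iterate has exploitability $O(\ln K/((1-\gamma)^3T))$ after $T$ rounds in every turn-based game with $K$ actions and discount $\gamma$. The bound holds from every state and does not depend on the number of states. A scale-free version achieves it without tuning and adapts to the noise in the feedback.

## 1 Introduction

A common way to train a game-playing agent is to let it play against an opponent that is also learning. Each side runs an optimizer designed for a fixed objective, although its objective moves whenever the other side does. We study this procedure in games where the players take turns and observe the whole state.

### 1.1 Turn-based Zero-sum Games

A game has a finite state set $\mathcal S$, $K\ge2$ actions per state, a transition kernel $P$, and a discount $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Each state is owned by Max, in which case $\chi(s)=1$, or by Min, in which case $\chi(s)=-1$. The owner chooses the action, and Min pays Max a reward $r(s,a)\in[-1,1]$.

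A joint policy $\pi=(\pi^+,\pi^-)$ has discounted value $V^\pi$ and action values $Q^\pi=r+\gamma PV^\pi$. Its exploitability is
$$
\mathrm{Gap}(\pi)=\max_s\Big[\max_{\tilde\pi^+}V^{(\tilde\pi^+,\pi^-)}(s)-\min_{\tilde\pi^-}V^{(\pi^+,\tilde\pi^-)}(s)\Big].
$$
An equilibrium is a policy with zero gap, and a deterministic one always exists (Shapley, 1953).

Let $P_\pi$ be the transition matrix of $\pi$, and let $(\mathcal T^\pi U)(s)=\sum_a\pi(a|s)(r+\gamma PU)(s,a)$. For every $U\in\mathbb R^{\mathcal S}$,
$$
V^\pi-U=(I-\gamma P_\pi)^{-1}(\mathcal T^\pi U-U). \tag{1}
$$
The inverse has nonnegative entries and row sums $H$. In particular, a policy that is greedy for its own action values at every state is an equilibrium.

### 1.2 Self-play and Convergence Rates

Value iteration and strategy iteration solve these games efficiently for a fixed discount (Hansen et al., 2013), but they need a model or coordination between the players. Natural variants in which both players improve at once can fail (Condon, 1993).

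The guarantees for policy gradient in zero-sum stochastic games rely on additional mechanisms. Daskalakis et al. (2020) make one player much slower than the other, bound that player's error averaged over the iterates, and raise the question of last-iterate convergence. Zeng et al. (2022) combine two timescales with regularization, and Alacaoglu et al. (2022) use nested loops. Wei et al. (2021) and Cen et al. (2023) obtain symmetric algorithms by combining optimism with a slowly updated critic, which replaces the value of the current policy.

These works also cover simultaneous moves, where some mechanism is needed: the basic dynamics cycle around mixed equilibria (Mertikopoulos et al., 2018). That obstruction is absent from turn-based games, which leaves the following question.

> *In a turn-based zero-sum game, do two players reach an equilibrium if both simply run a standard policy gradient method against each other's current policy?*

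We answer it for scale-free Adam and for natural policy gradient (NPG).

### 1.3 Structure of the Paper

Section 2 constructs a game on which Adam fails. Section 3 proves last-iterate convergence for NPG and for a scale-free variant. Section 4 discusses what remains open.

### 1.4 Notations

We write $\langle\cdot,\cdot\rangle$ for the inner product over actions and $\mathbb E_t$ for the expectation given the past. The notation $O(\cdot)$ hides only absolute constants. Symbols introduced in Sections 2 and 3 are local to their sections.

## 2 When Adam Fails in Self-play

We state the result in Section 2.1, construct the game in Section 2.2, and analyze the dynamics in Section 2.3.

### 2.1 AdamW and its Timescale

Let $\mu$ be uniform on $\mathcal S$. Each player uses a softmax policy with logits $\theta(s,a)$ at its own states. Max maximizes $\sum_s\mu(s)V^\pi(s)$, and Min maximizes its negative. The gradients are (Agarwal et al., 2021)
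$$
g_t(s,a)=\chi(s)\,d_t(s)\,\pi_t(a|s)\big(Q^{\pi_t}(s,a)-V^{\pi_t}(s)\big), \tag{2}
$$
where $d_t(s)\ge\mu(s)$ is the expected discounted number of visits to $s$.

> **Algorithm 1: AdamW** (Kingma and Ba, 2015; Loshchilov and Hutter, 2019)
>
> **Input:** $\eta_t,\lambda,\beta_1,\beta_2,\epsilon$. Set $\theta_1=m_0=v_0=0$.
>
> **For** $t=1,2,\ldots$, in each coordinate:
>
> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 2. $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.
> 3. $u_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)$, with $0/0=0$.
> 4. $\theta_{t+1}=(1-\lambda\eta_t)\theta_t+\eta_tu_t$.

Adam is the case $\lambda=0$, and sign gradient ascent is the case $\beta_1=\beta_2=\epsilon=0$. With $\epsilon=0$ the algorithm is *scale-free*: multiplying one coordinate of all the gradients by a positive constant leaves the iterates unchanged (Orabona and Pál, 2018; Zhuang, 2022).

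To compare the speeds of the players, define for each of them
$$
R_1=0,\qquad R_{t+1}=(1-\lambda\eta_t)R_t+\eta_t,\qquad \alpha_t=\eta_t/R_{t+1}.
$$
When $\lambda\eta_t\le1$, the sequence $R_t$ is nondecreasing and $\lambda R_t\le1$. For $t\ge2$, the normalized logit $z_t=\theta_t/R_t$ is then a weighted average of $u_1,\ldots,u_{t-1}$, and
$$
z_{t+1}=(1-\alpha_t)z_t+\alpha_tu_t. \tag{3}
$$
This is the averaging view of weight decay used by Xie and Li (2024).

**Assumption 2.1.** Each player runs Algorithm 1 with its own hyperparameters, which satisfy $0\le\beta_1\le\beta_2\le1-\Gamma^{-2}$, $\eta_t>0$, and $\sum_t\eta_t=\infty$. At every $t$, the players' values of $\alpha_t$ are within a factor $\kappa$ of each other.

**Theorem 2.1.** *For all $\Gamma,\kappa\ge1$, there are constants $\eta_0,\lambda_0,\epsilon_0>0$ and a turn-based game with $K=2$, $|\mathcal S|=O(\Gamma^4\kappa^2)$, and $H=O(|\mathcal S|^3)$, in which every nonterminal state has a unique optimal action, such that the following holds. Under Assumption 2.1, if each player uses*
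$$
\eta_t\le\eta_0,\qquad 0\le\lambda\le\lambda_0,\qquad 0\le\epsilon\le\epsilon_0e^{-2\Gamma/\lambda},
$$
*where the last condition means $\epsilon=0$ when $\lambda=0$, then*
$$
\mathrm{Gap}(\pi_t)\ge 1/200\qquad\text{for every }t\ge1.
$$

**Two timescales.** Identical learners satisfy the assumption with $\kappa=1$. If $\lambda=0$ and $\eta_t=ct^{-b}$ with $0\le b<1$, then $(1-b)/t\le\alpha_t\le1/t$, whatever $c$ is. So a single game defeats Adam for every constant ratio of step sizes. The game with $\kappa=4$ also defeats all exponents $b\le3/4$, including pairs whose ratio tends to zero. Thus, separating the step sizes, as in Heusel et al. (2017) and Daskalakis et al. (2020), does not restore convergence here.

**Choice of $\lambda$.** The lower bound does not shrink as $\lambda\to0$. Taking $\lambda>\lambda_0$ does not give convergence either, because the logits then stay bounded while the equilibrium is deterministic.

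**Other analyses of Adam.** The counterexamples of Reddi et al. (2018) use rare, large gradients, whereas our gradients are exact and change slowly. Xiong et al. (2021) prove stationarity for an Adam-type policy gradient method with a single agent. Feng et al. (2026) study the local stability of Adam in zero-sum games, while the failure here is global.

### 2.2 A Game with Four Chains

The building block is a decision that a sign-like learner abandons quickly and recovers slowly. Chains of states that must improve one after another were used by Li et al. (2023) to slow down single-agent policy gradient. We connect four chains so that each one, while it recovers, causes the next to be abandoned. The resulting pattern is similar to the pivoting cycles of Stickney and Watson (1978).

A *chain* consists of states $1,\ldots,n'$, called *gates*, with a common owner. Its entry is gate $n'$. At gate $i$, the owner can *stop* or *continue* to gate $i-1$. Continuing from gate 1 *passes* the chain.

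Let $n\le N$ be even integers, let $h=1/32$, and let $\delta=\xi/N$, where $\xi$ is the constant of Lemma 2.2. There are two cells, $c\in\{+,-\}$. Max is the *host* of cell $+$, and Min is the host of cell $-$. Cell $c$ contains a chain $X_c$ owned by its host and a chain $Y_c$ owned by the other player.

| Event in cell $c$ | Payoff to the host | Next state |
|---|---|---|
| Stop at gate $i$ of $X_c$ | $i\delta$ | Terminal |
| Pass $X_c$ | $0$ | Entry of $Y_c$ |
| Stop at gate $i$ of $Y_c$ | $h-i\delta$ | Entry of $X_c$ with probability $1-h$, otherwise terminal |
| Pass $Y_c$ | $1/4$ | Entry of $X_{-c}$ with probability $1/2$, otherwise terminal |

All other rewards are zero, and the terminal state is absorbing. In every chain, stopping at gate $i$ gives the owner a *bonus* $i\delta$. The chain $Y_+$, owned by Min, has length $N$, and the other three have length $n$. We index them modulo 4:
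$$
C_0=Y_+,\qquad C_1=X_-,\qquad C_2=Y_-,\qquad C_3=X_+.
$$

The full game consists of this component and a disjoint mirror copy, with owners exchanged and rewards negated. Everything below applies to the mirror copy by symmetry.

First consider undiscounted values under a fixed joint policy. Let $x_c$ and $y_c$ be the host's values at the entries of $X_c$ and $Y_c$. Passing $Y_c$ is worth $I_c=\frac14-\frac12x_{-c}$ to the host. Ignoring the immediate bonus, the owner's gain from passing a chain instead of stopping is
$$
E(X_c)=y_c,\qquad E(Y_c)=h+(1-h)x_c-I_c.
$$
A chain *advances* if $E\ge1/100$ and *retreats* if $E\le0$. It is *blocked* if the probability of passing it from its entry without stopping is at most $\xi$. It is *passable* if this probability is at least $1-\xi$.

**Lemma 2.2.** *There is an absolute constant $\xi\in(0,10^{-3}]$ such that, under every joint policy, every chain has $|E|\le2$, and:*

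*(a) If $C_{k-1}$ is passable, then $C_k$ advances.*

*(b) If $C_k$ is blocked and $C_{k-1}$ is passable, then $C_{k+2}$ advances. If $C_{k+2}$ is also passable, then $C_{k+1}$ retreats.*

*(c) If $C_0$ is blocked, then $C_3$ advances.*

*Proof of Lemma 2.2.* Let $p_c,q_c$ be the probabilities of passing $X_c,Y_c$, and let $B_c,B'_c\in[0,\xi]$ be the expected bonuses from one traversal. Then
$$
x_c=p_cy_c+B_c,\qquad y_c=q_cI_c+(1-q_c)\big(h+(1-h)x_c\big)-B'_c.
$$
These equations define a $(1-h)$-contraction on $(x_+,x_-)$. Hence the four gains are uniformly continuous functions of the probabilities and expected bonuses, and these functions do not depend on $n$ or $N$. It therefore suffices to prove the claims with $\xi=0$, with a uniform margin in each inequality.

Set $Z_c=1-(1-q_c)(1-h)p_c\in[h,1]$. Solving gives
$$
E(X_c)=\frac{q_cI_c+(1-q_c)h}{Z_c},\qquad
E(Y_c)=\frac{h-I_c\big(1-(1-h)p_c\big)}{Z_c}.
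$$
Since $q_c+(1-q_c)h\le Z_c$, both $x_c$ and $y_c$ are convex combinations of $0$, $1$, and $I_c$. Together with $I_c=\frac14-\frac12x_{-c}$, this gives $|x_c|\le1$. It then gives, in order, $I_c\ge-\frac14$, $x_c\ge-\frac14$, and $I_c\le\frac38$. Thus $|E|\le5/4$.

If $p_c=0$ or $q_c=1$, then $x_c\le3/8$, so $I_{-c}\ge2h$. If $p_c=1$ and $q_c=0$, then $x_c=1$, so $I_{-c}=-1/4$.

For (a), $p_c=1$ gives $E(Y_c)\ge h(1-I_c)\ge5h/8$, and $q_{-c}=1$ gives $E(X_c)\ge h$.

For (b) with $C_k=Y_c$, we have $I_{-c}=-1/4$. Hence $E(Y_{-c})\ge h$, and $E(X_{-c})=-1/4$ when $q_{-c}=1$. For (b) with $C_k=X_c$, both $I_c$ and $I_{-c}$ are at least $2h$. Hence $E(X_{-c})\ge h$ and $E(Y_c)=h-I_c\le-h$.

For (c), $q_+=0$ gives $E(X_+)\ge h$. Since $5h/8>1/100$, all the required margins are positive. ∎

Each traversal of a cell takes at most $2N$ steps and ends play with probability at least $h$. So the length of play has second moment $O(N^2)$ under every policy, and discounting changes each action value by $O((1-\gamma)N^2)$. We choose $\gamma$, with $H=O(N^3)$, so that this change is at most $\delta/8$ and $\gamma^N\ge0.9$.

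For a gate, let $\Delta$ be its owner's discounted action value of continuing minus that of stopping. Let $f$ be the product of the continuation probabilities of the lower-numbered gates in its chain.

**Lemma 2.3.** *If the chain retreats or $f\le\delta/8$, then $\Delta\le-\delta/2$. If the chain advances and $f\ge1/2$, then $\Delta\ge\delta/2$. Moreover, continuing is the unique optimal action at every gate, and every policy with a blocked chain has $\mathrm{Gap}\ge1/200$.*

*Proof of Lemma 2.3.* Without discounting, continuing gains $E$ with probability $f$ and reduces the bonus by an amount between $\delta$ and $\xi$. Including the discounting error,
$$
fE-2\xi\le\Delta\le fE-3\delta/4.
$$
This proves the first two claims.

If both players always continue, all chains advance by Lemma 2.2(a), so $\Delta\ge0.008$ at every gate. This policy is therefore an equilibrium, and stopping is strictly suboptimal.

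Finally, start at the entry of a blocked chain and let its owner's opponent always continue. With probability at least $1-\xi$, the owner stops within $N$ steps. Applying (1) with $U$ equal to the equilibrium value shows that the owner loses at least $0.008(1-\xi)\gamma^N\ge1/200$. The gap is at least this loss. ∎

### 2.3 Analyses of the Dynamics

We now fix the remaining constants:
$$
\rho=\frac1{10\Gamma\kappa},\qquad \nu=\frac\rho{20},\qquad n=2\left\lceil\frac{6\Gamma}\rho\right\rceil,\qquad R_*=\frac{\ln(8/\delta)}{2\nu},
$$
$$
J=\lceil10\ln(8/\delta)\rceil,\qquad b_*=\lceil9\Gamma\ln(2\Gamma R_*)\rceil+2,\qquad \lambda_0=\frac1{2R_*},\qquad \epsilon_0=\frac{\delta}{16|\mathcal S|}.
$$
We choose an even $N$ such that
$$
N/2\ge Jb_*+12n\Gamma/\rho+1. \tag{4}
$$
Since $Jb_*=O(\Gamma\ln N\cdot\ln(\Gamma\kappa\ln N))$, some $N=O(\Gamma^4\kappa^2)$ works.

The two gradient coordinates at a gate are opposite, so its two logits are opposite too. From now on, $\theta_t,g_t,u_t,z_t$ refer to the action *continue*, whose probability is $p_t=1/(1+e^{-2\theta_t})$. A gate is *pushed up* at step $t$ if $u_t\ge1/2$, and *pushed down* if $u_t\le-1/2$.

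The next lemma contains all that we need about the moment estimates. Similar statements, that an Adam-type update is sign-like unless the gradient is small, appear in Zou et al. (2021) and Zhuang (2022, Chapter 4). Here the gradient can be exponentially small, so we work with its relative changes.

**Lemma 2.4.** *There is $\eta_0\in(0,1]$ such that, under the conditions of Theorem 2.1, every gate satisfies $|u_t|\le\Gamma$ and $|\theta_{t+1}-\theta_t|\le2\Gamma\eta_t$. It is pushed up whenever $\Delta\ge\delta/2$, and pushed down whenever $\Delta\le-\delta/2$.*

*Proof of Lemma 2.4.* Write $\hat m_t=\sum_{k<t}a_kg_{t-k}$ and $\hat v_t=\sum_{k<t}a'_kg_{t-k}^2$. Both weight sequences sum to one, and
$$
a_k\le\beta_1^k,\qquad (1-\beta_2)\beta_2^k\le a'_k\le\beta_2^k.
$$
Thus $a_k\le\Gamma^2a'_k$, and Jensen's inequality gives $\hat m_t^2\le\Gamma^2\hat v_t$. Hence $|u_t|\le\Gamma$ and $|\theta_t|\le\Gamma R_t$. Since $\lambda R_t\le1$, the bound on the increments follows.

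By (2), $g_t=d_t\Delta_t\,p_t(1-p_t)$. The product $d\Delta$ is a smooth function of the policy on a compact set, so it is Lipschitz in the logits. Also, $\ln(p(1-p))$ is 2-Lipschitz in $\theta$. If $|\Delta_t|\ge\delta/2$, then $|d_t\Delta_t|\ge\delta/(2|\mathcal S|)$, and consequently
$$
|g_{t-k}/g_t-1|\le e^{C\eta_0k}-1\qquad(0\le k<t),
$$
where $C$ depends only on the game and on $\Gamma$.

Both weight sequences are bounded by $(1-\Gamma^{-2})^k$. For small enough $\eta_0$, uniformly in $t,\beta_1,\beta_2$, we therefore have $\hat m_t/g_t\ge0.9$ and $\sqrt{\hat v_t}\le1.1|g_t|$. Finally,
$$
|g_t|\ge\frac{\delta e^{-2|\theta_t|}}{8|\mathcal S|}\ge2\epsilon.
$$
So $u_t\operatorname{sign}(\Delta_t)\ge0.9/1.6>1/2$. ∎

Let $t_*$ be the first time at which both players have $R_t\ge R_*$. It exists because $\sum_t\eta_t=\infty$ and $\lambda\le\lambda_0$. By passing to the mirror copy if necessary, **we assume that Min reaches $R_*$ no earlier than Max.**

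Let $\omega_t$ be the smaller of the players' values of $\alpha_t$. The *duration* of a set of steps is the sum of $\omega_t$ over that set. We have $\sum_t\omega_t=\infty$: if $\lambda>0$ then $\alpha_t\ge\lambda\eta_t$, and if $\lambda=0$ then $\sum_t\eta_t/\sum_{k\le t}\eta_k$ diverges. For $t\ge t_*$, we also have $\omega_t\le1/R_*\le\nu$. Let $t^+$ be the first time for which $[t,t^+)$ has duration at least $8\nu$. This duration is at most $9\nu<\rho$.

For $t\ge t_*$, a gate is *open* if $z_t\ge\nu$ and *closed* if $z_t\le-\nu$. It is *firmly* open or closed if, in addition, $|z_t|\ge1/4$. A chain has one of these properties if all its gates do. We will use three facts.

- **(F1)** By (3), $|z_{t+1}-z_t|\le2\Gamma\kappa\omega_t$. So a firmly open gate stays open over any interval of duration at most $\rho$, and likewise for a firmly closed gate.
- **(F2)** While a gate is pushed up, (3) shows that $\min(z_t,1/4)$ increases by at least $\omega_t/4$ per step until it reaches $1/4$, and then stays there. So an open gate stays open, a gate that is not closed at $t$ is open at $t^+$, and any gate is firmly open after duration $5\Gamma$. The symmetric statements hold for a gate that is pushed down.
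- **(F3)** A closed gate continues, and an open gate stops, with probability at most $e^{-2\nu R_*}=\delta/8$. So a chain with a closed gate is blocked, and an open chain is passable. By Lemmas 2.3 and 2.4, a gate is pushed down if its chain retreats or a lower gate is closed. It is pushed up if its chain advances and all lower gates are open.

Thus the gates of a chain close in parallel but open in sequence. The next lemma shows that opening takes a long time and finishes abruptly.

**Lemma 2.5.** *Suppose that, at a time $t\ge t_*$, all gates $i>i_0$ of a chain of length $n'>i_0$ are firmly closed. For $i>i_0$, let $e_i$ be the first time after $t$ at which gate $i$ is not closed. Set $e_{i_0}=t$ and $e=e_{n'}$.*

*(a) Each gate $i>i_0$ is firmly closed throughout $[t,e_{i-1}]$. If $e_{i-1}$ is finite, then $[e_{i-1},e_i)$ contains steps of total duration at least $\rho$, and if $e_i$ is finite, then the steps in this interval at which gate $i$ is not pushed down already have total duration at least $\rho$.*

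*(b) If $i_0=n'/2$ and the chain advances throughout $[t^+,e^+)$, where $\infty^+=\infty$, then $e$ is finite and the chain is open at $e^+$.*

*Proof of Lemma 2.5.* For $i>i_0+1$, gate $i-1$ is closed before $e_{i-1}$. Hence gate $i$ is pushed down and remains firmly closed. For $i=i_0+1$, firmness at $e_{i-1}=t$ is assumed.

Between $e_{i-1}$ and a finite $e_i$, the quantity $\max(z,-1/4)$ for gate $i$ rises by at least $1/4-\nu\ge1/5$. It cannot rise at a step where the gate is pushed down. By (F1), the other steps have total duration at least $\rho$. If $e_i=\infty$, the interval has infinite duration. This proves (a).

For (b), set $o_0=t^+$. For $j\ge1$, let $b_j$ be the first time from $o_{j-1}$ onward at which gate $j$ is not closed, and let $o_j=b_j^+$. By induction on $j$, using (F2) and (F3), gate $j$ is pushed up from $o_{j-1}$ and is open from $o_j$, for as long as the chain advances. If $e$ were infinite, the chain would advance forever and $b_{n'}$ would be finite, a contradiction.

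We claim that $o_{i-1}\le e_i$ for some $i>i_0$. Suppose not, and consider a step in $[e_{i-1},e_i)$ at which gate $i$ is not pushed down. It precedes $o_{i-1}$, and no lower gate is closed at that step. Since gate $j$ is closed on $[o_{j-1},b_j)$, the step belongs to
$$
[t,t^+)\ \cup\bigcup_{1\le j<n'}[b_j,o_j).
$$
This set has duration at most $9\nu n'$. Summing (a) over $i>i_0$ gives $n'\rho/2\le9\nu n'$, which contradicts $\nu=\rho/20$.

For the index in the claim, $b_i=e_i$. If $i<n'$, then (a) gives $o_i=e_i^+\le e_{i+1}$, so the claim also holds for $i+1$. By induction, $o_{n'}=e^+$, and the chain is open at that time. ∎

We say that *stage $k$ starts at $t\ge t_*$* if the upper half of the gates of $C_k$ are firmly closed at $t$, and $C_{k-1}$ and $C_{k-2}$ are open at $t^+$.

**Lemma 2.6.** *Stage 0 starts at some finite time $t_0$, and $C_0$ is blocked at all times up to $t_0$.*

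*Proof of Lemma 2.6.* In this proof, $R_t$ and $\eta_t$ are those of Min, who owns $C_0$. Thus $R_t<R_*$ for $t<t_*$, and $R_{t_*}\le2R_*$.

Divide the lowest $Jb_*$ gates of $C_0$ into consecutive blocks of size $J$. Let $r_b$ be the first time at which a gate in block $b$ has $\theta>1$. Before $r_b$, this block is traversed with probability at most $0.9^J\le\delta/8$, so all higher gates are pushed down. They therefore satisfy $\theta_t\le-R_t/2$ up to time $r_b$. In particular, the blocks cross the threshold in order.

For $t<t_*$, we have $R_{t+1}-R_t\ge\eta_t/2$, and hence
$$
\theta_{t+1}-\theta_t\le4\Gamma(R_{t+1}-R_t).
$$
If $r_{b+1}\le t_*$, it follows that $R_{r_{b+1}}\ge(1+\frac1{8\Gamma})R_{r_b}$. Also, $R_{r_1}\ge1/\Gamma$ if $r_1$ is finite. The choice of $b_*$ now forces $r_{b_*}>t_*$. So $C_0$ is blocked up to $t_*$, and its gates above $Jb_*$ are firmly closed at $t_*$.

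By Lemma 2.5(a) and (4), the upper half of $C_0$ stays firmly closed for a further duration $12n\Gamma$. During this period, $C_3$ advances by Lemma 2.2(c). By (F2) and (F3), its gates become firmly open in order and remain so, each taking duration at most $5\Gamma+\nu\le6\Gamma$. From then on, $C_2$ advances by Lemma 2.2(b), and it becomes firmly open within another duration $6n\Gamma$. Let $t_0$ be the time at which this is complete. Both chains are still open at $t_0^+$ by (F1). ∎

We can now prove that the stages repeat forever.

*Proof of Theorem 2.1.* Suppose that stage $k$ starts at $t$. Let $e$ be the first later time at which the entry gate of $C_k$ is not closed. Then $C_k$ is blocked throughout $[t,e)$.

Consider a step in $[t^+,e)$ at which $C_{k-1}$ and $C_{k-2}=C_{k+2}$ are open. By Lemma 2.2(a) and (b), the chains $C_k,C_{k-1},C_{k-2}$ advance, while $C_{k+1}$ retreats. An open chain that advances stays open. By induction, this description holds on all of $[t^+,e)$. In particular, $e$ is finite by Lemma 2.5(b).

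By Lemma 2.5(a), the duration of $[t^+,e)$ is at least $n\rho/2-9\nu\ge5\Gamma$. At time $e$, the chain $C_{k+1}$ is therefore firmly closed, and $C_{k-1}$ is firmly open.

By (F1), $C_{k-1}$ stays open through $e^+$. Hence $C_k$ keeps advancing on $[e,e^+)$ by Lemma 2.2(a), and it is open at $e^+$ by Lemma 2.5(b). Thus stage $k+1$ starts at $e>t$.

Starting from Lemma 2.6, we obtain infinitely many consecutive stages, and some chain is blocked at every iteration. Lemma 2.3 gives the stated bound. ∎

## 3 Adaptation to Scale and Noise in Self-play

In the game above, Adam responds to a tiny bonus as strongly as to a large advantage. Different states then weight the same history differently. We now normalize in a way that avoids this: each state sums its advantages with equal weights and rescales only the sum.

### 3.1 A Scale-free Natural Policy Gradient Algorithm

**Assumption 3.1.** At round $t$, the owner of each state $s$ receives $\hat Q_t(s,a)=Q^{\pi_t}(s,a)+w_t(s,a)$ for every action $a$, where $\mathbb E_tw_t(s,a)=0$ and $|w_t(s,a)|\le\sigma$.

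This is the usual feedback for NPG (Kakade, 2001). A player needs neither the transition kernel nor the opponent's policy. For the analysis, let $D>0$ bound $\max_a\hat Q_t(s,a)-\min_a\hat Q_t(s,a)$ for all $s$ and $t$. One can always take $D=2H+2\sigma$.

Define $\Phi_\tau(\Theta)=\tau\ln\sum_ae^{\Theta(a)/\tau}$, with $\Phi_0(\Theta)=\max_a\Theta(a)$. A softmax with temperature zero is uniform over the maximizers.

> **Algorithm 2: Scale-free NPG** (run at each state $s$ by its owner)
>
> **Input:** a common initial temperature $\tau_0\ge0$, by default $0$. Set $\Theta_0=0$ and $\Lambda_0=0$.
>
> **For** $t=1,2,\ldots$:
>
> 1. Play $\pi_t(a|s)\propto\exp(\Theta_{t-1}(a)/\tau_{t-1})$.
> 2. $G_t(a)=\chi(s)\big(\hat Q_t(s,a)-\langle\pi_t(\cdot|s),\hat Q_t(s,\cdot)\rangle\big)$.
> 3. $\Theta_t=\Theta_{t-1}+G_t$.
> 4. $\Lambda_t=\Lambda_{t-1}+\Phi_{\tau_{t-1}}(\Theta_t)-\Phi_{\tau_{t-1}}(\Theta_{t-1})$.
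> 5. $\tau_t=\max(\tau_0,\Lambda_t/\ln K)$.

With $\tau_0=0$, this runs AdaHedge (de Rooij et al., 2014) at every state, and rescaling a state's feedback does not change the iterates. Placing an online learner at each state goes back to Even-Dar et al. (2009). Our contribution is the analysis of these learners in self-play.

**Theorem 3.1.** *Under Assumption 3.1, let $T\ge1$, $\delta\in(0,1)$, and $L=\ln(2|\mathcal S|KT/\delta)$. With probability at least $1-\delta$, Algorithm 2 guarantees*
$$
\mathrm{Gap}(\pi_{T+1})\le\frac{4H\max(\tau_0,32DH)\ln K}{T}+O\left(\sigma H\sqrt{\frac LT}+\frac{\sigma H^2L^{3/2}}T\right).
$$
*If $\sigma=0$, the bound is deterministic, and every temperature stays at most $\max(\tau_0,32DH)$.*

With $\sigma=0$ and $\tau_0=1/\eta\ge64H^2$, the temperatures never change. This gives a guarantee for ordinary NPG.

**Corollary 3.2.** *Suppose that both players start from uniform policies and simultaneously update*
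$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta\,\chi(s)Q^{\pi_t}(s,a)\big),
$$
*with $0<\eta\le(1-\gamma)^2/64$. Then, for every $T\ge1$,*
$$
\mathrm{Gap}(\pi_{T+1})\le\frac{4\ln K}{(1-\gamma)\eta T}.
$$

**Adaptivity.** With $\tau_0=0$, the algorithm uses no knowledge of $\gamma$, $D$, $\sigma$, or $T$. Its gap is at most $256H^3\ln K/T$ under exact feedback, and decays as $T^{-1/2}$, up to logarithms, under noise.

**Comparison of the bounds.** The symmetric method of Cen et al. (2023) reaches accuracy $\varepsilon$ in $\tilde O(|\mathcal S|H^5/\varepsilon)$ iterations, using optimism, entropy regularization, and a critic. Their result also allows simultaneous moves. For turn-based games, Corollary 3.2 needs $O(H^3\ln K/\varepsilon)$ iterations and none of these three mechanisms. This is within a factor $O(H\ln K)$ of the single-agent NPG bound of Agarwal et al. (2021). Their proof uses monotone improvement of the value, which is unavailable against a learning opponent.

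### 3.2 Convergence Analyses

The proof rests on two observations. First, the regret at a state, divided by $t$, is a Bellman residual of the average of the past value functions. Second, small residuals force small variances, which prevent the regret from growing further.

Write $\ell=\ln K$, and let $v_t$ be the variance of $G_t$ under $\pi_t$ at a given state. The first lemma follows the AdaHedge analysis. Its lower bound is a form of the nonnegativity of regret studied by Gofer and Mansour (2016).

**Lemma 3.3.** *At every state and time,*
$$
0\le\langle\pi_{t+1},\Theta_t\rangle\le\max_a\Theta_t(a)\le2\ell\tau_t,
\qquad
\Lambda_t\le D(1+\ell)+2\sqrt{\ell\sum_{k\le t}v_k}.
$$
*Moreover, $\tau_t$ is nondecreasing, and the standard deviation of $\Theta_t$ under $\pi_{t+1}$ is at most $4\ell\tau_t$.*

*Proof of Lemma 3.3.* Let $\zeta_t=\Lambda_t-\Lambda_{t-1}$. The distribution $\pi_t$ is a subgradient of $\Phi_{\tau_{t-1}}$ at $\Theta_{t-1}$, and $\langle\pi_t,G_t\rangle=0$. Hence $\zeta_t\ge0$, so $\tau_t$ is nondecreasing. Also, $\zeta_t\le\max_aG_t(a)\le D$.

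The derivative of $\Phi_\tau$ in $\tau$ is the entropy of the softmax, which lies in $[0,\ell]$. Telescoping from $\Phi_{\tau_0}(0)=\ell\tau_0$ gives
$$
\ell\tau_t\le\ell\tau_0+\Lambda_t\le\Phi_{\tau_t}(\Theta_t)\le\ell\tau_t+\Lambda_t\le2\ell\tau_t.
$$
The first claim follows from $\max_a\Theta_t(a)\le\Phi_{\tau_t}(\Theta_t)\le\langle\pi_{t+1},\Theta_t\rangle+\ell\tau_t$.

If $\Lambda_{t-1}<D\ell$, then $\Lambda_t\le D(1+\ell)$. Otherwise $\tau_{t-1}\ge D$, and the inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$
\zeta_t=\tau_{t-1}\ln\langle\pi_t,e^{G_t/\tau_{t-1}}\rangle\le\frac{v_t}{\tau_{t-1}}\le\frac{\ell v_t}{\Lambda_{t-1}}.
$$
In this case $\zeta_t\le D\le2\Lambda_{t-1}$ as well, so $\Lambda_t^2-\Lambda_{t-1}^2\le4\ell v_t$. Summing proves the bound on $\Lambda_t$.

Finally, draw $a\sim\pi_{t+1}$ and let $Y=-\ln\pi_{t+1}(a)$. Then $\Theta_t(a)$ equals a constant minus $\tau_tY$. Since $Y\ge0$ and $\Pr[Y>\ell+x]\le e^{-x}$, we have $\sqrt{\mathbb EY^2}\le\ell+\sqrt2\le4\ell$. ∎

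*Proof of Theorem 3.1.* Let $U_t=\frac1t\sum_{k\le t}V^{\pi_k}$. Since $Q^{\pi_k}=r+\gamma PV^{\pi_k}$,
$$
\Theta_t(s,a)=t\,\chi(s)\big((r+\gamma PU_t)(s,a)-U_t(s)\big)+M_t(s,a), \tag{5}
$$
where
$$
M_t(s,a)=\chi(s)\sum_{k\le t}\big(w_k(s,a)-\langle\pi_k(\cdot|s),w_k(s,\cdot)\rangle\big).
$$
This is where we use the turn-based structure: the reward and transition of an action do not depend on the opponent's changing policy.

Each $M_t(s,a)$ is a martingale with increments bounded by $2\sigma$. By Azuma's inequality and a union bound, with probability at least $1-\delta$,
$$
|M_t(s,a)|\le n_t:=\sigma\sqrt{8tL}\qquad\text{for all }s,a\text{ and }t\le T.
$$
We work on this event and set $B=\ell\max_s\tau_T(s)$.

We first bound the gap in terms of $B$. Fix $t\le T$, and let $\tilde\pi$ pair $\pi_{t+1}^+$ with an arbitrary policy of Min. Apply the lower bound in Lemma 3.3 at Max's states and the upper bound at Min's states. By (5),
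$$
\mathcal T^{\tilde\pi}U_t-U_t\ge-(2B+n_t)/t.
$$
Then (1) gives $V^{\tilde\pi}\ge U_t-H(2B+n_t)/t$. Exchanging the players gives the corresponding upper bound against $\pi^-_{t+1}$. Therefore,
$$
\mathrm{Gap}(\pi_{t+1})\le\frac{2H(2B+n_t)}t,\qquad
\|V^{\pi_{t+1}}-U_t\|_\infty\le\frac{H(2B+n_t)}t. \tag{6}
$$

We next use (6) to bound the variances. By (5), up to a term that does not depend on the action,
$$
G_{t+1}=\frac{\Theta_t-M_t}t+\chi\gamma P(V^{\pi_{t+1}}-U_t)+\chi w_{t+1}.
$$
Taking standard deviations under $\pi_{t+1}$ and using Lemma 3.3 yields
$$
\sqrt{v_{t+1}}\le\frac{4B+n_t}t+\frac{H(2B+n_t)}t+\sigma.
$$
We also have $v_t\le D^2/4$ at every round, so
$$
\sqrt{v_{t+1}}\le\min\left(\frac D2,\frac{6HB}t\right)+\sigma+\frac{2Hn_t}t.
$$
For $a,b\ge0$,
$$
\sum_{t\ge1}\min(a^2,b^2/t^2)\le\int_0^\infty\min(a^2,b^2/x^2)\,dx=2ab.
$$
By Minkowski's inequality and $1+\ln T\le L$, every state therefore satisfies
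$$
\sqrt{\sum_{t\le T}v_t}\le\frac D2+\sqrt{6DHB}+W,\qquad W:=\sigma\sqrt T+6\sigma HL.
$$

It remains to solve for $B$. Either $B=\ell\tau_0$, or $B=\Lambda_T(s)$ for some state $s$. In the second case, Lemma 3.3 gives
$$
B\le D(1+\ell+\sqrt\ell)+\sqrt{24DH\ell B}+2\sqrt\ell\,W
\le4D\ell+\frac B2+12DH\ell+2\sqrt\ell\,W,
$$
where we used $\ell\ge\ln2$. In both cases,
$$
B\le\ell\max(\tau_0,32DH)+4\sqrt\ell\,W.
$$
Substituting into (6) at $t=T$ and using $\ell\le L$ proves the bound on the gap. When $\sigma=0$, we have $W=0$, which proves the bound on the temperatures. ∎

## 4 Conclusions

Perfect information and a strict equilibrium do not make self-play converge. Scale-free Adam can cycle forever, even with arbitrarily small steps. NPG, in contrast, converges in the last iterate on a single timescale, and normalizing its cumulative advantages preserves this guarantee while removing the need for tuning.

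**Limitations.** Theorem 2.1 requires the stabilizer $\epsilon$ to be zero or exponentially small in $1/\lambda$. It does not cover a fixed positive $\epsilon$ without weight decay, or unnormalized policy gradient. The game also depends on the bounds $\Gamma$ and $\kappa$, so AdamW with a timescale ratio that grows with the game may still converge. Theorem 3.1 assumes feedback at every state and action, and thus does not address exploration. Finally, we do not know whether its cubic dependence on the horizon is tight.
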